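# The ELBO of Flexible Variational Autoencoders Has No Local Maxima Below a Linear Sample Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damm et al. (2023) proved that the evidence lower bound (ELBO) of a Gaussian variational autoencoder (VAE) is a sum of three entropies at every stationary point. This describes the outcome of learning only if some stationary point is stable. We study when that is possible for their most general model, whose decoder learns latent-dependent variances, with no restriction on network capacity. For $N$ data points in dimension $D$, the ELBO has no local maximum if $N<D/\pi$, whatever the data and the latent dimension. The threshold has the right order: we construct open sets of data with $N=O(D)$ that have non-degenerate local maxima. For every $N$, the codes at a local maximum carry less than $\log(N/D)+2$ nats about the data point. For $D\ge3$, arbitrarily large ELBO values can be reached from any starting point without descending more than $(1+\log(1+2N/D))/N$ nats. The negative results all follow from one differential inequality between the encoder and decoder entropies.

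## 1 INTRODUCTION

A VAE (Kingma and Welling, 2014; Rezende et al., 2014) fits a prior $p(z)=\mathcal N(z;0,I_H)$ and a decoder $p_\Theta(x|z)$ to data $x_1,\dots,x_N\in\mathbb R^D$. With encoder distributions $q_n(z)=q_\Phi(z|x_n)$, it maximizes

$$\mathcal F(\Phi,\Theta)=\frac1N\sum_n\Big(\int q_n(z)\log p_\Theta(x_n|z)\,dz-\mathrm{KL}_n\Big),\qquad \mathrm{KL}_n=D_{\rm KL}(q_n\|p).$$

We write $\mathbb E$ for the expectation over a uniform index $n$ and $z\sim q_n$, and $\mathcal H$ for entropy. Damm et al. (2023, Theorem 3) showed that at stationary points

$$\mathcal F(\Phi,\Theta)=\frac1N\sum_n\mathcal H[q_n]-\mathcal H[p]-\mathbb E\,\mathcal H[p_\Theta(\cdot|z)].\tag{1}$$

The identity holds for data sets of any size and networks of any width. Its use as a description of trained models also requires a stationary point at which training can settle. We show that this requirement can fail for *all* data sets of a given size. We consider the model that Damm et al. call VAE–3, with the limits on capacity removed.

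**Definition 1 (Flexible VAE–3).** The encoders are $q_n=\mathcal N(\nu_n,\operatorname{diag}(\tau_{n1}^2,\dots,\tau_{nH}^2))$, with free parameters $\Phi=(\nu_{nh},\tau_{nh})$ and $\tau_{nh}>0$. The decoder is $\mathcal N(\mu(z),\operatorname{diag}(\sigma_1^2(z),\dots,\sigma_D^2(z)))$, where $\mu_d$ and $\sigma_d^2>0$ are arbitrary continuous functions.

Our main result is short enough to state here. Let $N^*(D)$ be the smallest $N$ for which this model has a local maximum, for some data set and some $H$. There is an absolute constant $C$ such that, for all $D\ge3$,

$$\frac D\pi\ \le\ N^*(D)\ \le\ C\,D.\tag{2}$$

Below the threshold, (1) remains true, but every stationary point is a strict saddle (Theorem 1). Above it, local maxima can exist (Theorem 3). They then encode little information (Theorem 1) and are very shallow (Theorem 2). The last statement carries over to finite networks after widening (Corollary 1).

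## 2 RELATED WORK

Lücke and Warnken (2022) and Warnken et al. (2025) extend (1) to exponential families, and Kalinin (2026) discusses the associated latent moment conditions. These results assume a stationary point and do not establish that a stable one exists.

Stability has been analyzed for linear VAEs (Lucas et al., 2019) and at collapsed solutions (Dai et al., 2020; arXiv:2612.25602). Our bounds concern all stationary points of a nonlinear model.

The closest earlier results show that the objective is unbounded. Mattei and Frellsen (2018) prove this for the likelihood of Gaussian decoders with learned variances. Dai et al. (2018) construct memorizing VAEs, and Dai and Wipf (2019) and Koehler et al. (2022) study vanishing variance on low-dimensional data. Unboundedness does not exclude good local maxima. Gaussian mixtures, for example, have an unbounded likelihood and also consistent local maximizers (Redner and Walker, 1984). To our knowledge, neither a sample threshold for local maxima of the ELBO nor a data-independent bound on their depth was known.

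Several of our tools are standard. The optimal decoder mean appears in Rezende and Viola (2018), and the mutual information between index and code in Hoffman and Johnson (2016). The relation between mean and variance derivatives of Gaussian expectations is Price's theorem (see Opper and Archambeau, 2009). Instability through refitting is familiar from cluster splitting in deterministic annealing (Rose et al., 1990). The operator $L$ below generates a Gaussian instance of stochastic localization (Eldan, 2013).

## 3 THE ELBO AT LOCAL MAXIMA

**Assumption 1.** No coordinate is constant across the data set.

We assume this throughout. For a constant coordinate, the ELBO has no stationary point in the corresponding decoder mean and variance.

### 3.1 A VAE with Optimal Decoder

Let $Q=\sum_nq_n$, and let $w_n=q_n/Q$ be the posterior probability of the index $n$ given $z$. Maximizing the ELBO separately at each $z$ gives the decoder $\Theta_\Phi$ with

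$$\mu_d=\sum_nw_nx_{nd},\qquad \sigma_d^2=\sum_nw_n(x_{nd}-\mu_d)^2>0.$$

The remaining objective is

$$F(\Phi)=\mathcal F(\Phi,\Theta_\Phi)=\frac1N\int\psi\,dz-\frac1N\sum_n\mathrm{KL}_n,\qquad \psi=-\frac Q2\sum_d\log(2\pi e\sigma_d^2).\tag{3}$$

The first term is the negative expected decoder entropy. It is invariant under rescaling a latent coordinate. Stationarity therefore gives $\mathbb Ez_h^2=1$, and hence (1).

Define

$$\ell_n(z)=\log p_{\Theta_\Phi}(x_n|z),\qquad u_{nd}=\frac{x_{nd}-\mu_d}{\sigma_d},\qquad y_{nh}=\frac{z_h-\nu_{nh}}{\tau_{nh}}.$$

Let $\phi_1,\dots,\phi_{2D}$ be the functions $u_{nd}$ and $(u_{nd}^2-1)/\sqrt2$ of $(n,z)$.

**Lemma 1.** $F$ is smooth in $\Phi$, and its derivatives are jointly continuous in $\Phi$ and the data. Along a line $\Phi+t\Delta$, write primes for $t$-derivatives and put $\xi(n,z)=q_n'/q_n$. Then

$$F'=\frac1N\sum_n\Big(\int\ell_nq_n'-\mathrm{KL}_n'\Big),\qquad F''=F''_{\rm fix}+\mathbb E\sum_j\big(\mathbb E[\phi_j\xi\,|\,z]\big)^2,\tag{4}$$

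where $F''_{\rm fix}=\frac1N\sum_n(\int\ell_nq_n''-\mathrm{KL}_n'')$ is the second derivative with the decoder frozen.

*Proof.* We have $\sigma_d^2=Q^{-2}\sum_{n<m}q_nq_m(x_{nd}-x_{md})^2$. Thus $\log\sigma_d^2$ is a difference of log-sum-exps of quadratics in $z$. It and each of its $\Phi$-derivatives are bounded by a polynomial in $z$, locally uniformly in $\Phi$ and the data. Since $Q$ has Gaussian tails, dominated convergence gives the regularity claims.

Regard $\psi$ as a function of the numbers $q_1,\dots,q_N$. From

$$\frac{\partial\mu_d}{\partial q_m}=\frac{\sigma_du_{md}}Q,\qquad \frac{\partial\sigma_d^2}{\partial q_m}=\frac{\sigma_d^2(u_{md}^2-1)}Q$$

we obtain

$$\frac{\partial\psi}{\partial q_n}=\ell_n,\qquad \frac{\partial^2\psi}{\partial q_n\partial q_m}=\frac1Q\sum_d\Big(u_{nd}u_{md}+\tfrac12(u_{nd}^2-1)(u_{md}^2-1)\Big).$$

The chain rule gives (4). Both terms of $F''$ are finite because $w_nu_{nd}^2\le1$. ∎

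By a local maximum we mean one of $F$. The instabilities found below are also present in the joint objective $\mathcal F$. A decoder that is stationary under all compactly supported perturbations must equal $\Theta_\Phi$. If $F''>0$, move the decoder along the derivative of $\Theta_\Phi$ times a cutoff $\chi(z)$. This multiplies the last integrand in (4) by $2\chi-\chi^2$, so the joint second derivative is positive for a wide enough cutoff.

### 3.2 Absence of Local Maxima

For one data point and one latent, consider the operator

$$L_{nh}=\tau_{nh}^2\frac{\partial^2}{\partial\nu_{nh}^2}-\tau_{nh}\frac{\partial}{\partial\tau_{nh}}.$$

Any smooth function $G$ satisfies $L_{nh}G\le0$ at its local maxima.

**Lemma 2.** At every $\Phi$,

$$N\,L_{nh}F=\frac12\sum_d\mathbb E_{q_n}\big[w_ny_{nh}^2(1+u_{nd}^4)\big]-1\ \ge\ \frac D2\,\mathbb E_{q_n}[w_ny_{nh}^2]-1\ \ge\ \frac{D}{\pi N}-1.\tag{5}$$

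*Proof.* Drop the indices. We have

$$\tau\partial_\nu q=yq,\qquad \tau^2\partial_\nu^2q=\tau\partial_\tau q=(y^2-1)q.$$

Hence $Lq=0$, and the terms containing $\ell_n$ in (4) cancel. The part of $\mathrm{KL}_n$ that depends on $(\nu,\tau)$ is

$$k(\nu,\tau)=\tfrac12(\nu^2+\tau^2-1)-\log\tau,\qquad\text{with}\quad Lk=1.\tag{6}$$

The last term of (4), multiplied by $N$, equals $\mathbb E_{q_n}[w_ny^2\sum_j\phi_j^2]$. The equality in (5) now follows from

$$u^2+\tfrac12(u^2-1)^2=\tfrac12(1+u^4).$$

Finally, $\mathbb E_{q_n}[1/w_n]=\int Q=N$. Cauchy–Schwarz gives $2/\pi=(\mathbb E_{q_n}|y|)^2\le N\,\mathbb E_{q_n}[w_ny^2]$. ∎

Let $I(n;z)=\log N+\mathbb E\log w_n$ be the mutual information between the index and its code, and let $\gamma$ be Euler's constant.

**Theorem 1.** *Consider a flexible VAE–3 with any latent dimension.*

*(a) If $N<D/\pi$, there is no local maximum. At every stationary point, $\partial^2F/\partial\nu_{nh}^2>0$ for all $n$ and $h$.*

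*(b) For every $N$, each local maximum satisfies*

$$I(n;z)\le\log\frac ND+\log4+\gamma<\log\frac ND+2.$$

*Proof.* At a stationary point, $L_{nh}F=\tau_{nh}^2\,\partial^2F/\partial\nu_{nh}^2$, so (5) proves (a).

At a local maximum, (5) gives $\mathbb E_{q_n}[w_ny_{nh}^2]\le2/D$. A standard normal $y$ has $\mathbb E\log y^2=-\gamma-\log2$. By Jensen's inequality,

$$\mathbb E_{q_n}\log w_n\le\log(2/D)+\gamma+\log2.$$

Averaging over $n$ proves (b). ∎

### 3.3 Depth of Local Maxima

Lemma 2 does not require stationarity, so it also constrains the landscape globally.

**Theorem 2.** *Let $D\ge3$ and*

$$\delta=\frac{1+\log(1+2N/D)}{N}.$$

*If $N<D/\pi$, we may instead take any $\delta>0$. From every $\Phi$, and for every level $\Lambda$, there is a continuous path that stays in $\{F>F(\Phi)-\delta\}$ and ends at a point with $F>\Lambda$. The path changes only one pair $(\nu_{nh},\tau_{nh})$, which may be chosen freely.*

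*Proof.* Fix all other parameters, and work on the half-plane of pairs $(\nu,\tau)$ with $\tau>0$.

We first prove a maximum principle. Suppose $LG\ge c>0$ everywhere. Let $G_0$ be the value of $G$ at the starting point, and let $\eta>0$. Let $\mathcal C$ be the component of the open set $\{G>G_0-\eta\}$ containing that point. We claim that $G$ is unbounded above on $\mathcal C$.

Suppose it is bounded. The function $k$ in (6) is non-negative and has compact sublevel sets. Choose $\kappa\in(0,c)$ such that $\kappa k<\eta$ at the starting point. Then $G-\kappa k$ attains its maximum on the closure of $\mathcal C$ in the half-plane. On the boundary of $\mathcal C$ it is at most $G_0-\eta$, which is below its starting value. The maximum is therefore interior. This contradicts $L(G-\kappa k)\ge c-\kappa>0$ and proves the claim.

For $N<D/\pi$, apply the claim to $G=NF$.

For general $N$, we add a bounded correction. Take $\lambda\in(1,D/2]$ and set

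$$g=\frac{2\lambda}D\sum_{m\ne n}q_m,\qquad b=\int g=\frac{2\lambda(N-1)}D,$$

$$U=\int\Big[q_n\log\Big(1+\frac g{q_n}\Big)+g\log\Big(1+\frac{q_n}g\Big)\Big]dz.$$

Jensen's inequality for the first term and $\log(1+t)\le t$ for the second give

$$0\le U\le1+\log(1+b).$$

The integrand has second derivative $1/(q_n+g)-1/q_n$ in $q_n$. We may differentiate under the integral as in Lemma 1. Since $Lq_n=0$,

$$LU=\mathbb E_{q_n}\Big[y^2\frac{q_n}{q_n+g}\Big]-1.$$

The condition $\lambda\le D/2$ gives $\lambda q_n/(q_n+g)\le(D/2)w_n$. With (5), the function $G=NF-\lambda U$ therefore satisfies

$$LG\ge\lambda-1>0.$$

By the claim, $NF\ge G$ is unbounded on $\mathcal C$. Throughout $\mathcal C$,

$$NF\ge G>NF(\Phi)-\lambda\big(1+\log(1+b)\big)-\eta.$$

For $\lambda$ close to $1$ and small $\eta$, the right side exceeds $NF(\Phi)-N\delta$. As $\mathcal C$ is path connected, the theorem follows. ∎

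**Finite networks.** These paths can be realized by networks of the form used by Damm et al. The encoder outputs are free parameters whenever, for example, the last hidden activations of the $N$ data points are linearly independent.

**Corollary 1.** *Let $D\ge3$ and let $\delta$ be as in Theorem 2. Consider a VAE–3 with free encoder outputs. Suppose its decoder means and variances are one-hidden-layer ReLU networks with linear outputs, and its variances are bounded away from zero. For every $\Lambda$, one can add finitely many hidden units with zero outgoing weights so that a continuous parameter path reaches an ELBO above $\Lambda$. The path never falls $\delta$ or more below the initial ELBO.*

The proof is in Appendix B.

### 3.4 Existence of Local Maxima

One might suspect that a flexible VAE–3 never has a local maximum. In fact, Theorem 1(a) can be improved by at most a constant factor.

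**Theorem 3.** *There are absolute constants $C,c>0$ with the following property. For every $D\ge3$, there are $N\le CD$ and a non-empty open set of data sets in $(\mathbb R^D)^N$ on which the flexible VAE–3 with $H=1$ has a local maximum with negative definite Hessian and $I(n;z)\ge c$.*

*Proof sketch.* We start with three-dimensional data that match many moments of a Gaussian one-factor model with small loading $\varepsilon$. At that model's exact posterior, the gradient of $F$ is $O(\varepsilon^{13})$. An identifiability argument bounds the Hessian above by a negative multiple of $\varepsilon^4$, so a local maximum lies nearby. We then append $D-3$ coordinates from a Hadamard matrix. The Hessian splits into blocks that do not depend on $D$, and all are negative definite. Appendix A gives the full proof. ∎

Theorems 1(a) and 3 together give (2).

## 4 ENTROPY-BASED ANALYSIS

**Trading entropies.** The operator $L$ generates the diffusion $d\nu=\sqrt2\,\tau\,dW$, $d\tau=-\tau\,dt$. This process narrows an encoder and moves it at random, keeping its average density fixed. The encoder loses one nat of entropy per unit time. Lemma 2 says that the decoder entropy, summed over the data, falls at an expected rate of at least $D/(\pi N)$. A local maximum requires this exchange rate to be at most one.

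The bound is independent of the data because $1+u^4$ never vanishes. A point with a large residual influences the decoder mean. A point with zero residual still influences the decoder variance.

**Size of the bounds.** The images used by Damm et al. have $D=12{,}288$. In this dimension, a flexible VAE–3 has no local maximum on any set of at most $3{,}911$ images. For $N=120{,}000$, every local maximum has $I(n;z)<4.3$ nats and is separated from arbitrarily large ELBO values by a barrier below $4\cdot10^{-5}$ nats. These figures concern Definition 1. Their image experiments used a fixed network with a constant decoder variance.

**Constant decoder variance.** A weaker form of Theorem 1(a) holds for the model VAE–1, which learns a single variance $\sigma^2$.

**Proposition 1.** *Consider VAE–1 with an unrestricted, optimally chosen decoder mean. Let the encoder variances be either free or shared across data points. Every local maximum satisfies*

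$$D\le\pi N+(\pi-1)\sum_h\frac{\max_n\tau_{nh}^2}{\min_n\tau_{nh}^2}.$$

*With shared variances, there is thus no local maximum if $D>\pi N+(\pi-1)H$.*

*Proof.* Rescale the data so that $\sigma=1$ at the maximum, and put $r_n=x_n-\mu(z)$. Stationarity in $\sigma$ gives $\mathbb E\|r_n\|^2=D$, as in Damm et al. Up to a constant, the reconstruction integrand is $-\frac12\sum_nq_n\|r_n\|^2$. Its second derivatives in $(q_n,q_m)$ are $r_n^{\mathsf T}r_m/Q$.

Consider the two operators

$$\sum_nL_{nh},\qquad \Big(\sum_n\partial_{\nu_{nh}}\Big)^2-\sum_n\tau_{nh}^{-1}\partial_{\tau_{nh}}.$$

Both annihilate every $q_n$. With free or shared variances, both give non-positive values on the ELBO at a local maximum. Using $\partial_h\mu=-\mathbb E[r_ny_{nh}/\tau_{nh}\,|\,z]$, the calculation of Lemma 2 yields

$$\mathbb E[w_n\|r_n\|^2y_{nh}^2]\le1,\qquad \mathbb E\|\partial_h\mu\|^2\le\mathbb E\,\tau_{nh}^{-2}.\tag{7}$$

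Let $\bar r_n=\mathbb E_{q_n}r_n$ and $V_n=\mathbb E_{q_n}\|r_n-\bar r_n\|^2$. The Gaussian Poincaré inequality and (7) give

$$\mathbb EV_n\le\sum_h\mathbb E\big[\tau_{nh}^2\|\partial_h\mu\|^2\big]\le\sum_h\frac{\max_n\tau_{nh}^2}{\min_n\tau_{nh}^2}.$$

With $y=y_{n1}$, we have $\sqrt{2/\pi}\,\bar r_n=\mathbb E_{q_n}[r_n|y|]-\operatorname{Cov}_{q_n}(r_n,|y|)$. Cauchy–Schwarz gives

$$\sqrt{2/\pi}\,\|\bar r_n\|\le\sqrt{N\,\mathbb E_{q_n}[w_n\|r_n\|^2y^2]}+\sqrt{(1-2/\pi)V_n}.$$

Squaring and averaging gives $\mathbb E\|\bar r_n\|^2\le\pi N+(\pi-2)\mathbb EV_n$. The claim follows from $D=\mathbb E\|\bar r_n\|^2+\mathbb EV_n$. ∎

## 5 DISCUSSION

The entropy-sum identity needs no assumption on sample size or capacity. A statement that learning ends at a stable point described by it does need one. With unrestricted capacity and latent-dependent variances, order $D$ data points are necessary for any local maximum, and they suffice for some data. For every sample size, a stable solution carrying more than $\log(N/D)+2$ nats owes its stability to a restriction of the model, such as limited width or a variance floor.

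Our results do not exclude local maxima of a fixed finite network. The constant $C$ in (2) is large, and we have not tried to optimize it. We also do not know whether the logarithm in Theorem 2 is needed, or whether the variance ratios can be removed from Proposition 1.

## A PROOF OF THEOREM 3

Let $H=1$. In the notation of Lemma 1, define two quadratic forms in the direction $\Delta$:

$$A[\Delta]=F'',\qquad B[\Delta]=F''_{\rm fix}+\mathbb E\big(\mathbb E[\xi|z]\big)^2.$$

**Step 1: reduction to three dimensions.** Take base data $x_1,\dots,x_M\in\mathbb R^3$ with encoders $q_n$. Let $m$ be the power of two with $D\le m<2D$. Let $h_0\equiv1,h_1,\dots,h_{m-1}$ be the rows of a Sylvester–Hadamard matrix. Form the $N=Mm$ points

$$x_{(n,j)}=\big(x_n,h_1(j),\dots,h_{D-3}(j)\big),\qquad\text{with encoders}\quad q_{(n,j)}=q_n.$$

The index $j$ is uniform and independent of $(n,z)$. The $i$-th new coordinate therefore has $\mu=0$, $\sigma=1$, $u=h_i(j)$ and $u^2-1=0$. In particular, $\ell_{(n,j)}-\ell_n$ is constant. By (4), the enlarged encoder is stationary whenever the base encoder is.

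Expand a direction as $\Delta_{(n,j)}=\sum_ih_i(j)\Delta^i_n$. Orthogonality of the $h_i$ and (4) show that the enlarged Hessian is

$$A[\Delta^0]+\sum_{i=1}^{D-3}B[\Delta^i]+\sum_{i=D-2}^{m-1}F''_{\rm fix}[\Delta^i],\tag{8}$$

where all forms belong to the base problem. Note that $F''_{\rm fix}\le B$.

It therefore suffices to find one base data set with a stationary point at which $A$ and $B$ are negative definite and the $q_n$ are not all equal. Then (8) is negative definite and $N<2MD$. The mutual information equals that of the base problem, which is positive and independent of $D$. By Lemma 1, such a maximum persists under small changes of the data.

Identity (8) holds at every base encoder. Taking $D=4$, Lemma 1 shows that $A$ and $B$ are Lipschitz in $\Phi$, locally uniformly in $\Phi$ and the data.

**Step 2: the base problem.** There are points $a_1,\dots,a_M\in\mathbb R^3$, with repetitions allowed, whose empirical moments up to degree 16 equal those of $\mathcal N(0,I_3)$ (compare Seymour and Zaslavsky, 1984).

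To see this, note that the Gaussian moment vector lies in the interior of the convex hull of the monomial vectors. Otherwise some non-zero, non-negative polynomial would have non-positive Gaussian mean. The vector is therefore a convex combination of the monomial vectors of finitely many rational points. Its entries are integers, so the weights can be taken rational. Repeating points makes the weights equal.

Fix these points. Constants below may depend on them, but not on the small parameter $\varepsilon>0$. Write $X=(X_1,X_2,X_3)$ for a point of $\mathbb R^3$, and let $s(X)=X_1+X_2+X_3$. Put

$$\Sigma=I+\varepsilon^2\mathbf 1\mathbf 1^{\mathsf T},\qquad x_n=\Sigma^{1/2}a_n.$$

The data match the moments of $\mathcal N(0,\Sigma)$ up to degree 16. Define the encoder $\Phi_\varepsilon$ by

$$\tau^2=\frac1{1+3\varepsilon^2},\qquad \kappa=\varepsilon\tau^2,\qquad \nu_n=\kappa\,s(x_n).$$

This is the exact posterior for the linear decoder $\mathcal N(\varepsilon z\mathbf 1,I)$. Let $\ell_n^0$ and $\phi_j^0$ be the analogues of $\ell_n$ and $\phi_j$ for that decoder.

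**Step 3: comparison with the linear decoder.** At $\Phi_\varepsilon$,

$$w_n\propto\exp\big(\alpha s(x_n)-\beta^2s(x_n)^2\big),\qquad \alpha=\varepsilon z,\quad \beta=\varepsilon\tau/\sqrt2.$$

By Bayes' rule, the same tilt turns $\mathcal N(0,\Sigma)$ into $\mathcal N(\varepsilon z\mathbf 1,I)$.

Consider the tilted mean of a monomial of degree at most 4, under the data and under $\mathcal N(0,\Sigma)$. Both are smooth in $(\alpha,\beta)$ near zero, uniformly in $\varepsilon$. Their Taylor coefficients up to order 12 involve only moments up to degree 16, so they agree. The two means thus differ by $O(\varepsilon^{13}(1+|z|)^{13})$ on $|\varepsilon z|\le c_0$. We take the constant $c_0$ so small that $\sigma_d^2\in[\frac12,2]$ there.

The region $|\varepsilon z|>c_0$ has probability $O(e^{-c/\varepsilon^2})$. Since $w_n\ge e^{-C(1+|z|)}$, all quantities in (9) below are bounded by $e^{C'(1+|z|)}$. This region is therefore negligible. In every $L^p$ with $p<\infty$, the following are $O(\varepsilon^{13})$:

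$$\ell_n-\ell_n^0,\qquad \phi_j-\phi_j^0,\qquad \mathbb E[\phi_j^0|z],\qquad \mathbb E[\phi_j^0\phi_k^0|z]-\delta_{jk}.\tag{9}$$

Normalize $\Delta$ so that $\mathbb E\xi^2=1$. This norm is uniformly equivalent to the Euclidean norm of $\Delta$, and all $L^p$ norms of $\xi$ are bounded.

With the linear decoder frozen, the ELBO of encoders $\tilde q_n$ is a constant minus the average of $D_{\rm KL}(\tilde q_n\|q_n)$. Its first derivative at $\Phi_\varepsilon$ is zero, and its second is $-\mathbb E\xi^2$. Set

$$\zeta=\sum_j\mathbb E[\phi_j^0\xi|z]\,\phi_j^0.$$

Combining (4) and (9), and expanding the squares, gives

$$F'=O(\varepsilon^{13}),\qquad A=-\mathbb E(\xi-\zeta)^2+O(\varepsilon^{13}),\qquad B=-\mathbb E(\xi-\mathbb E[\xi|z])^2+O(\varepsilon^{13}).\tag{10}$$

**Step 4: both forms are negative definite.** Write $\xi=c_0(n)+c_1(n)z+c_2(n)z^2$. Since $\mathbb E_{q_n}\xi=0$,

$$c_0+c_1\nu_n+c_2(\nu_n^2+\tau^2)=0,\qquad \xi=c_1(z-\nu_n)+c_2(z^2-\nu_n^2-\tau^2).\tag{11}$$

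For polynomials in $X$ of degree at most 4, the empirical $L^2$ norm equals the Gaussian one. It is therefore uniformly equivalent to the coefficient norm.

Let $\mathcal S$ be the span of $1$, the $X_d$ and the $X_d^2$. If $sT\in\mathcal S$ for a polynomial $T$, then $T$ is constant. Indeed, $T$ must be affine, and its linear coefficients satisfy $t_d+t_{d'}=0$ for all three pairs $d\ne d'$. By finite dimensionality,

$$\operatorname{dist}(T,\text{constants})\le C\operatorname{dist}(sT,\mathcal S)\qquad\text{for }\deg T\le3.\tag{12}$$

*The form $A$.* Let $\eta^2=\mathbb E(\xi-\zeta)^2$. For each $z$, the function $\zeta(\cdot,z)$ is an element of $\mathcal S$ evaluated on the data. The densities $q_n$ are bounded below on $[-1,1]$, where $1,z,z^2$ are linearly independent. Hence each $c_i$ is within $O(\eta)$ of some $P_i\in\mathcal S$. By (11),

$$(P_0+\tau^2P_2)+\kappa s\,(P_1+\kappa sP_2)=O(\eta).$$

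Applying (12) gives $P_1+\kappa sP_2=p_1+O(\eta/\varepsilon)$ for a constant $p_1$. Since $P_1\in\mathcal S$, a second application gives $P_2=p_2+O(\eta/\varepsilon^2)$ for a constant $p_2$. Substituting in (11), we obtain in $L^2$

$$\xi=f(z)+O\big(\varepsilon(|p_1|+|p_2|)\big)+O(\eta/\varepsilon^2),\qquad f(z)=p_1z+p_2(z^2-1).$$

The norm of $f$ is comparable to $|p_1|+|p_2|$. If $\varepsilon$ and $\eta/\varepsilon^2$ were both sufficiently small, we would thus have $\|\xi-f\|_2\le\frac14$. By (9), $\mathbb E[\zeta f]=O(\varepsilon^{13})$. Then

$$1=\mathbb E[\xi(\xi-f)]+\mathbb E[(\xi-\zeta)f]+\mathbb E[\zeta f]\le\tfrac14+\tfrac54\eta+O(\varepsilon^{13}),$$

which is impossible. So $\eta\ge c\varepsilon^2$.

*The form $B$.* Now let $\eta^2=\mathbb E(\xi-\mathbb E[\xi|z])^2$. By the same argument, each $c_i$ is within $O(\eta)$ of a constant $p_i$. Equation (11) gives

$$p_0+\tau^2p_2+\kappa p_1s+\kappa^2p_2s^2=O(\eta).$$

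Thus $p_1=O(\eta/\varepsilon)$ and $p_2=O(\eta/\varepsilon^2)$. Hence $1=\|\xi\|_2=O(\eta/\varepsilon^2)$, and again $\eta\ge c\varepsilon^2$.

By (10), both forms are at most $-c\varepsilon^4\|\Delta\|^2$ at $\Phi_\varepsilon$, for small $\varepsilon$ and a new constant $c>0$.

**Step 5: an exact local maximum.** As $\varepsilon\to0$, the data and the encoder converge to $(a_n)$ and $(\nu,\tau)=(0,1)$. The Lipschitz bounds of Step 1 are therefore uniform in $\varepsilon$. Both forms remain at most $-\frac c2\varepsilon^4\|\Delta\|^2$ on the ball of radius $\varepsilon^5$ around $\Phi_\varepsilon$. On its boundary, Taylor's theorem gives

$$F-F(\Phi_\varepsilon)\le O(\varepsilon^{18})-\tfrac c4\varepsilon^{14}<0.$$

So $F$ has an interior maximum, at which $A$ and $B$ are negative definite. The means $\nu_n$ there have spread of order $\varepsilon$, so the encoders are not all equal. Fixing one sufficiently small $\varepsilon$ and applying Step 1 completes the proof. ∎

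## B PROOF OF COROLLARY 1

We use the following theorem of van Nuland (2024): every continuous function on $\mathbb R^H$ that vanishes at infinity is a uniform limit, on all of $\mathbb R^H$, of one-hidden-layer ReLU networks.

For one coordinate, a decoder with mean $m(z)$ and variance $v(z)$ contributes the ELBO integrand

$$-\frac{Q}{2N}\Big[\log(2\pi v)+\frac{\sigma^2+(m-\mu)^2}{v}\Big],\tag{13}$$

where $\mu$ and $\sigma^2$ are the optimal functions of Section 3.1.

Starting from the given decoder $\Theta_0=(m_0,v_0)$, first move $m$ linearly to $\mu$. Then move $v$ linearly to $\sigma^2$. Neither move decreases (13). Finally, follow the path of Theorem 2 with the optimal decoder. By compactness, the combined path $(\Phi_t,\Theta_t)$ satisfies the required inequalities with a positive margin.

Replace $\Theta_t$ by $\chi\Theta_t+(1-\chi)\Theta_0$, where $0\le\chi\le1$ is continuous, compactly supported, and equal to one on a large ball. Since $\sigma^2$ is bounded and $v_0$ is bounded below, the new variance satisfies $v\ge c\sigma^2$ and $v\ge c(1-\chi)$. During the first move, $v=v_0$. Afterwards, $|m-\mu|=(1-\chi)|m_0-\mu|$. The bracket in (13) is thus bounded by a polynomial in $z$, uniformly in $t$ and $\chi$. For a large enough ball, the ELBO changes by arbitrarily little, uniformly in $t$.

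The difference from $\Theta_0$ is now a path of compactly supported functions, continuous in the supremum norm. The variances are uniformly bounded away from zero. Approximate this difference uniformly by ReLU networks at finitely many closely spaced times, using the zero network at time zero. Add all their hidden units to the decoder, and interpolate the output weights linearly. For sufficiently accurate approximations, the variances stay positive and the ELBO stays within the margin. ∎
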